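\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Joint Network-Source Coding: An Inapproximable Region with Two Distortion Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source is to be sent over a noiseless network to sinks with different distortion requirements. Sarshar and Wu asked which distortion vectors are achievable. If all sinks require the same distortion, the answer is given by max-flow. We show that with two distortion levels no algorithm gives the answer, even to within a certain fixed factor. This holds under squared error for every memoryless real source with finite variance and finite differential entropy. For each such source we fix a constant $c>0$, a link capacity and two distortion levels. Given a network of arbitrary size, it is then undecidable whether the requirements can be met, or cannot be met even after all capacities and distortions are multiplied by $1+c$. The relays in these networks only need to duplicate packets. The proof forces every nearly optimal multiple-description code to split the source into nearly orthogonal subspaces, and then applies the undecidability of entangled graph coloring.
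\end{abstract}

\section{Introduction}
\subsection{Joint Network-Source Coding: The Question}

Sarshar and Wu \cite{sw} introduced joint network-source coding (JNSC) as the lossy counterpart of multicast network coding. We use their problem in the following form.\\
(1) $G$ is a directed acyclic graph with one source node and a set $T$ of sinks.\\
(2) Each link $e$ has a capacity of $R(e)$ nats per source sample.\\
(3) The source is a real i.i.d.\ sequence. We write $X\in\R^n$ for a block of $n$ samples.\\
(4) In a code of length $n$, link $e$ carries one of at most $\exp(nR(e))$ messages. The message is an arbitrary function of what the tail of $e$ has received, or of $X$ at the source node. Sink $t$ forms an estimate $\hat X_t$, with distortion $\frac1n\E|X-\hat X_t|^2$.

The region $\cD_X(G,R)$ is the closure of the set of vectors $\mathbf d=(d_t;t\in T)$ such that some code has distortion at most $d_t$ at every sink $t$. It is convex by time sharing. An inner bound was obtained in \cite{sw} by routing a multiple-description code (MDC) along a rainbow network flow, and the characterization of $\cD_X(G,R)$ was left open.

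Some cases are understood. A common distortion $D$ is achievable exactly when $D$ is at least the distortion-rate function at the smallest max-flow \cite{acly}. For Gaussian MDC, there are exact solutions with individual and central receivers \cite{oz,wv} and an approximate solution under symmetric constraints \cite{tmd}. In general networks, layered coding is approximately optimal \cite{tcds}, but this reduces JNSC to a lossless problem that is itself unsolved.

There is also evidence of difficulty. Optimizing a rainbow flow is Max-SNP-hard \cite{wms}. Exact regions for layered multicast involve the cone of entropy functions \cite{cg}, and exact solvability of network coding is undecidable \cite{li,ky}. Recent preprints prove uncomputability for the capacities of noisy Gaussian networks \cite{gn} and of quantum channels \cite{qc}. These statements do not exclude the answer that would serve in practice: a method that finds $\cD_X(G,R)$ to within any prescribed percentage, for a given source and a few grades of service. This paper excludes it for two grades of service, whenever the source has finite variance and finite differential entropy.

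\subsection{Multiple Descriptions: a Tool for Forcing Orthogonality}

An example shows the idea. Encode a unit Gaussian source into three descriptions of rate $\frac16\log\frac43$. Require distortion $11/12$ from each description and $3/4$ from all three.

One solution splits $\R^n$ into three orthogonal subspaces of equal dimension and quantizes the three components of $X$ separately. Another uses no subspaces: each description quantizes all of $X$, with quantization noises negatively correlated so that the descriptions are independent. To tell the two apart, reveal a noisy copy $Z$ of $X$. The descriptions remain independent given $Z$ in the first solution, but not in the second.

No node of the network observes $Z$. However, just such a variable appears in Ozarow's converse \cite{oz}, and a code can meet his bound only if its descriptions are nearly independent given $Z$. We therefore add descriptions and sinks so that the three descriptions become parts of a code that has to meet this bound. Three observations then lead to the result.

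$\centerdot$ Only the first kind of solution survives. Every nearly optimal code, linear or not, determines three projections whose sum is close to the identity.

$\centerdot$ A description can belong to many triples, and it determines nearly the same projection in each. Projections from different triples need not commute. The network thus tests a system of matrix equations in an unspecified dimension, the block length.

$\centerdot$ The errors in this test depend on neither the block length nor the size of the network. The constant gap supplied by the theorem $\mathrm{MIP}^*=\mathrm{RE}$ \cite{mip,cm} therefore becomes a constant gap in rate and distortion.

Nonlocal games were used earlier to construct hard multiple-access channels \cite{lals}. Here the source and the distortion measure are fixed, and the game is written into the topology alone.

Section \ref{sec:net} introduces the matrix equations and their networks. Section \ref{sec:res} states and proves the main results.

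\section{Triple Systems and Their Networks}\label{sec:net}

In a \emph{three-layer} network, each relay has a single incoming link, from the source node, and has links of the same capacity to some of the sinks. There are no other links. A relay can do no better than duplicate its input. A code is therefore an MDC with one description per relay, delivered by a rainbow flow. We specify such a network by listing the descriptions, their rates, and the descriptions seen by each sink.

A three-layer network with targets $\mathbf d$ is \emph{$\epsilon$-feasible} if some code exceeds no rate and no target by more than $\epsilon$. We may allow private or shared randomness at the cost of an arbitrarily small increase in $\epsilon$. Indeed, the distortion vector of a randomized code is a convex combination of those of deterministic codes with the same rates, and time sharing approximates it.

A \emph{triple system} $\cH$ is a finite nonempty family of three-element sets, whose elements we call points. For an $n\times n$ matrix put $\|M\|_2^2=\frac1n\tr M^*M$. Projections are always orthogonal projections. If a projection $P_v$ is assigned to each point $v$, the \emph{defect} of a triple $C$ is
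\[
\Delta_C=\|S_C-I\|_2,\qquad S_C=\sum_{v\in C}P_v .
\]
We have $\Delta_C\le2$ and
\begin{equation}\label{eq:cross}
\sum_{u\ne v\in C}\|P_uP_v\|_2^2=\tfrac1n\tr\big(S_C(S_C-I)\big)\le3\Delta_C .
\end{equation}

Undecidability enters through the following theorem. For a graph with a probability distribution $\pi$ on its edges, define the \emph{loss} as
\[
\inf\ \sum_{ab}\pi(ab)\sum_{i=1}^3\|Q_{a,i}Q_{b,i}\|_2^2 .
\]
The infimum is over all finite dimensions and all complex projections with $Q_{a,1}+Q_{a,2}+Q_{a,3}=I$ at every vertex $a$. It equals one minus the synchronous quantum value of the 3-coloring game.

\begin{thm}[Culf and Mastel]\label{thm:cm}
There are a constant $\kappa_0>0$ and a computable map from Turing machines to graphs with edge distributions such that the loss is $0$ if the machine halts and at least $\kappa_0$ otherwise.
\end{thm}

This is the 3-coloring case of \cite[Theorem 4.14]{cm}, in the form of its corollary for the assignment algebra. It rests on \cite{mip}. We restate it for triples.

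\begin{lem}\label{lem:triple}
There are a constant $\kappa>0$ and a computable map from Turing machines to triple systems with the following properties.\\
(a) If the machine halts, then for every $\delta>0$ there are an $m$ and projections of rank $m$ on $\R^{3m}$ with $\Delta_C\le\delta$ for all $C$.\\
(b) Otherwise, in no dimension is there a random assignment of projections with $\E\Delta_C\le\kappa$ for all $C$.
\end{lem}
\begin{IEEEproof}
Take the graph of Theorem \ref{thm:cm} and discard edges of probability zero. For each vertex $a$ form the triple $\{(a,1),(a,2),(a,3)\}$. For each edge $ab$ and color $i$ form the triple $\{(a,i),(b,i),(ab,i)\}$.

(a) Take projections $Q_{a,i}$ of small loss, regard them as real matrices, and form the direct sum over the three cyclic shifts of the colors. This gives projections $P_{a,i}$ of rank $m$ on some $\R^{3m}$, and the vertex triples have defect zero. Let $P_{ab,i}$ project onto an $m$-dimensional subspace orthogonal to the ranges of $P_{a,i}$ and $P_{b,i}$. The edge triple has squared defect $2\|P_{a,i}P_{b,i}\|_2^2$, which is as small as we wish.

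(b) Let $P_1,P_2,P_3$ be the projections of a vertex triple, with sum $S$ and defect $\Delta$. Put $H=P_1+2P_2+3P_3$. Assign each eigenvalue of $H$ to a nearest $i\in\{1,2,3\}$, and let $Q_i$ be the resulting spectral projections. By (\ref{eq:cross}),
\[
\|(I-Q_i)P_i\|_2\le2\|(H-iI)P_i\|_2=O(\sqrt\Delta).
\]
Since
\[
Q_i-P_i=Q_i(I-S)+\sum_{j\ne i}Q_i(I-Q_j)P_j-(I-Q_i)P_i,
\]
we get $\|Q_i-P_i\|_2=O(\sqrt\Delta)$. Do this at every vertex and apply (\ref{eq:cross}) to the edge triples. Then $\|Q_{a,i}Q_{b,i}\|_2^2$ is at most an absolute constant times a sum of three defects. Taking expectations shows that the loss is $O(\kappa)$, which is impossible for small $\kappa$.
\end{IEEEproof}

We now define the network $\cN(\cH)$. It depends on an absolute constant $\gamma\in(0,1)$, chosen in Theorem \ref{thm:conv}. The two distortion levels are
\[
\delta_1=\frac{11}{12},\qquad \delta_0=\frac{11\gamma}{12+11\gamma}.
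\]
Put
\begin{gather*}
\rho=-\tfrac{11}2\log\big(1-\tfrac\gamma{12}\big)-\tfrac12\log\tfrac{11\gamma}{12},\\
r_1=\tfrac1{24}\log\tfrac43,\quad r_2=\tfrac\rho{12}-r_1,\quad r_3=\tfrac12\log\tfrac3{4\delta_0}.
\end{gather*}
Each point $v$ has four \emph{main} descriptions $(v,j)$, $1\le j\le4$, of rate $r_1$. Each triple $C$ has twelve \emph{helper} descriptions $(C,v,j)$, with $v\in C$ and $1\le j\le4$, of rate $r_2$. It also has one \emph{refinement} description of rate $r_3$. There are four types of sink.\\
(1) For each $v$, a sink sees the four main descriptions of $v$. Its target is $\delta_1$.\\
(2) For each helper $(C,v,j)$, a sink sees that helper and $(v,j)$. Its target is $\delta_1$.\\
(3) For each $C$, a sink sees the twelve main descriptions of the points of $C$ and the refinement of $C$. Its target is $\delta_0$.\\
(4) For each $C$, a sink sees the same twelve main descriptions and the twelve helpers of $C$. Its target is $\delta_0$.

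Each description of the introductory example has been cut into four parts. This is what allows sinks of types (1) and (2) to have the same target.

\section{Inapproximability Results}\label{sec:res}

We can now state the main result.

\begin{thm}\label{main}
Fix a real i.i.d.\ source with finite variance and finite differential entropy, under squared error. There are positive rationals $c$, $r$ and $D_0<D_1$, depending only on the source, and an algorithm that converts any Turing machine into a three-layer network $(G,R)$ and a vector $\mathbf d\in\{D_0,D_1\}^T$. Every link has capacity $r$, the in-degrees are bounded independently of the machine, and:\\
(a) if the machine halts, then $\mathbf d\in\cD_X(G,R)$;\\
(b) otherwise, $(1+c)\mathbf d\notin\cD_X(G,(1+c)R)$.
\end{thm}

Two levels are the fewest possible, since one level is settled by max-flow. The constant $c$ is small and we do not estimate it. Necessarily $c<1$: if every sink satisfies its own max-flow bound, doubled capacities suffice to multicast a separate source code to each of the two classes. The descriptions in (a) have equal rates, but they are not balanced in the sense of \cite{sw}.

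The theorem also applies to the objective optimized in \cite{sw}, and to outer bounds.

\begin{cor}
Fix the source, $c$ and $r$ as in Theorem \ref{main}, and consider three-layer networks with all capacities $r$.\\
(a) Let $\overline d$ be the least achievable average distortion over the sinks. No algorithm finds a number in $[\overline d,(1+c/2)\overline d\,]$ for every network.\\
(b) Any algorithm that lists only unachievable pairs $(G,\mathbf d)$ omits some pair with $(1+c)\mathbf d\notin\cD_X(G,(1+c)R)$.
\end{cor}
\begin{IEEEproof}
The machines that do not halt cannot be enumerated, which gives (b).

For (a), suppose that the machine does not halt. The region is closed, convex, closed upwards and contained in $\R_+^T$. Hence there is a vector $\mathbf p\ge0$ whose minimum over the region exceeds $(1+c)\,\mathbf p\cdot\mathbf d$. After a slight increase and a rescaling, its entries are positive integers. Replace each sink $t$ by $p_t$ copies. The new network has
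\[
\overline d>(1+c)\,\mathbf p\cdot\mathbf d\Big/\sum_tp_t .
\]
If the machine halts, then $\overline d\le\mathbf p\cdot\mathbf d/\sum_tp_t$ for every $\mathbf p$. Running the supposed algorithm for all $\mathbf p$ would thus enumerate the machines that do not halt.
\end{IEEEproof}

We prove Theorem \ref{main} through three further theorems: achievability for the Gaussian source, a converse for the Gaussian source, and a transfer to other sources. Achievability comes first.

\begin{thm}\label{thm:ach}
Let $0<\gamma<1$ and let $\cH$ have property (a) of Lemma \ref{lem:triple}. Then $\cN(\cH)$ is $\epsilon$-feasible for the unit Gaussian source, for every $\epsilon>0$.
\end{thm}
\begin{IEEEproof}
All rates and distortions in this proof hold up to arbitrarily small errors. We first build one code for a unit Gaussian sequence. It has messages $y_1,\dots,y_4$, $y_1',\dots,y_{12}'$ and $y''$, with these properties:\\
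(i) for $j\le4$, $y_j$ has rate $3r_1$ and $(y_j',y_{4+j}',y_{8+j}')$ has total rate $3r_2$, while $y''$ has rate $r_3$;\\
(ii) $y_1,\dots,y_4$ give distortion $3/4$, and together with $y''$ they give $\delta_0$;\\
(iii) each pair $(y_j,y_j')$ with $j\le4$, and each $y_j'$ with $j>4$, gives $\delta_1$;\\
(iv) all the $y_j$ and $y_j'$ together give $\delta_0$.\\
The construction combines Gaussian MDC \cite{vkg,wv}, quantization splitting \cite{ctbh} and binning \cite{ppr}.

Let $x,\xi_1,\dots,\xi_{12}$ be centered and jointly Gaussian with unit variances, $\E x\xi_j=1/\sqrt{12}$, and $\E\xi_j\xi_l=\gamma/12$ for $j\ne l$. The matrix $\Cov(\xi|x)$ has the eigenvalue $1-\gamma/12$ eleven times and $11\gamma/12$ once. So this distribution exists, and $-\frac12\log\det\Cov(\xi|x)=\rho$. The error in estimating $x$ is $\delta_1$ from one $\xi_j$ and $\delta_0$ from all twelve.

Put $\alpha=12/(16-3\gamma)$ and take independent standard Gaussians $\nu_1,\dots,\nu_4$. For $j\le4$ let
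\begin{align*}
w_j&=\sqrt\alpha\,\xi_j+\sqrt{1-\alpha}\,\nu_j,\\
w_j'&=\sqrt{1-\alpha}\,\xi_j-\sqrt\alpha\,\nu_j,
\end{align*}
and for $j>4$ let $w_j'=\xi_j$. For $j\le4$ the pair $(w_j,w_j')$ determines $\xi_j$ linearly. The error in estimating $x$ from $w=(w_1,\dots,w_4)$ is $1-4\alpha/(12+3\alpha\gamma)=3/4$.

Order the sixteen variables with $w_1,\dots,w_4$ first. Give each an independent Gaussian codebook, whose rate is the mutual information between that variable and $x$ together with the earlier variables. With high probability the encoder finds codewords jointly typical with the source; this is a corner point of the region in \cite[Secs.~4.1--4.2]{wv}. Otherwise it sends a default tuple. The rates add up to $\rho$, because $(w,w')$ is an orthogonal transform of $(\xi,\nu)$.

Let $M_1,\dots,M_4$ be the first four indices. Their rates add up to $\sum_jh(w_j)-h(w|x)$. Four independent codewords are jointly typical with probability exponent $\sum_jh(w_j)-h(w)$. By Markov's inequality, we may therefore choose the codebooks so that the number of jointly typical quadruples has exponent at most $I(x;w)=12r_1$. Together with the rate-distortion bound, this shows that $(M_1,\dots,M_4)$ has entropy $12r_1$ per sample.

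Repeat the code over many blocks. Replace $M_j$ by two independent random hashes, of rates $H(M_j|M_{<j})$ and $I(M_j;M_{<j})$ per block. By the Slepian--Wolf theorem, the four first hashes determine all the $M_j$, and the two hashes of $M_j$ determine $M_j$. The error probability vanishes, and so does its effect on distortion, since the reconstruction values are bounded.

Let $y_j$ be the first hash of $M_j$. Let $y_j'$ be the index for $w_j'$, together with the second hash of $M_j$ when $j\le4$. The $y_j$ have total rate $12r_1$, and the $y_j'$ have total rate at most $\rho-12r_1=12r_2$. Let $y''$ encode the residual left by $y_1,\dots,y_4$. Rate $r_3$ suffices for distortion $\delta_0$, since the Gaussian source is the hardest of a given variance. Time sharing over the four cyclic shifts of $j$ now gives (i)--(iv).

Next take projections $P_v=B_vB_v^{\top}$ with defects at most $\delta$, where $B_v$ is $3m\times m$ with orthonormal columns. Cut the source into vectors $\mathbf x\in\R^{3m}$. For each $v$, the vectors $\mathbf x_v=B_v^\top\mathbf x$ form a unit Gaussian stream with a third as many samples as the source. Apply the code to each stream.

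The main description $(v,j)$ is $y_j$ of stream $v$. For $C=\{v_0,v_1,v_2\}$, the helper $(C,v_a,j)$ consists of $y_{4b+j}'$ of stream $v_{a+b}$ for $b=0,1,2$, with subscripts of $v$ taken modulo 3. The refinement of $C$ consists of $y''$ of its three streams. The rates are $r_1,r_2,r_3$.

Each sink forms the conditional means $\hat{\mathbf x}_v$. A sink of type (1) outputs $B_v\hat{\mathbf x}_v$, with distortion $\frac23+\frac13\cdot\frac34=\delta_1$. Any other sink meets its target on each of the three streams of its triple $C$, and outputs $\sum_{v\in C}B_v\hat{\mathbf x}_v$. Its error is
\[
(I-S_C)\mathbf x+\sum_{v\in C}B_v\mathbf e_v,\qquad \mathbf e_v=\mathbf x_v-\hat{\mathbf x}_v .
\]
Since $\Cov(\mathbf e_v)\preceq I$, Cauchy--Schwarz and (\ref{eq:cross}) give, for $u\ne v$,
\[
|\E\langle B_u\mathbf e_u,B_v\mathbf e_v\rangle|\le\sqrt{m\tr P_uP_v}\le3m\sqrt\delta .
\]
The target is thus exceeded by $O(\sqrt\delta)$, and $\delta$ is arbitrary.
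\end{IEEEproof}

The converse says that every good code gives rise to such projections.

\begin{thm}\label{thm:conv}
There are absolute constants $\gamma\in(0,1)$ and $\epsilon_0>0$ such that the following holds for every triple system $\cH$. If $\cN(\cH)$ is $\epsilon_0$-feasible for the unit Gaussian source, then there is a random assignment of projections with $\E\Delta_C\le\kappa$ for all $C$.
\end{thm}

The proof needs three lemmas. For a random vector in $\R^n$ write $\|V\|^2=\frac1n\E|V|^2$, and put $\phi=\frac12\log2\pi e$. The letter $N$ denotes standard Gaussian noise independent of everything else. The first lemma collects known facts; part (c) is a version of the entropy continuity of \cite{pw}.

\begin{lem}\label{lem:tools}
Let $\Theta$ be a random variable.\\
(a) If $X$ is standard Gaussian and $U=\E[X|Y]$, then $\|\E[U|\Theta]\|^2\le\frac2nI(Y;\Theta)$.\\
(b) If $\|V\|^2\le1+\eta$ and $h(V|\Theta)\ge n(\phi-\eta)$, then $(V,\Theta)$ can be coupled with a standard Gaussian vector $\Gamma$, independent of $\Theta$, so that $\|V-\Gamma\|^2\le3\eta$.\\
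(c) If $V,V'$ have finite second moments and $\beta=\|V-V'\|\le\frac12$, then
\[
|h(V+N|\Theta)-h(V'+N|\Theta)|\le2\beta n .
\]
\end{lem}
\begin{IEEEproof}
(a) Draw $\tilde X$ from the law of $X$ given $Y$, conditionally independently of $\Theta$. It is standard Gaussian, $\E[\tilde X|\Theta]=\E[U|\Theta]$, and $I(\tilde X;\Theta)\le I(Y;\Theta)$. The rate-distortion bound gives $1-\|\E[U|\Theta]\|^2\ge e^{-2I(Y;\Theta)/n}$.

(b) The relative entropy of the law of $V$ given $\Theta$ from the standard Gaussian law averages at most $3\eta n/2$. By Talagrand's inequality \cite{tal}, the squared quadratic Wasserstein distance to that law is at most twice the relative entropy. Couple optimally for each value of $\Theta$.

(c) Write $N=N_1+N_2$, with independent Gaussian parts of variances $1-\beta$ and $\beta$. Then $V+N$ is the sum of the outputs $V'+N_1$ and $V-V'+N_2$ of two independent channels. Hence
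\begin{align*}
I(V;V+N|\Theta)&\le I(V';V'+N_1|\Theta)+\tfrac{n\beta}2\\
&\le I(V';V'+N|\Theta)+\tfrac n2\log\tfrac1{1-\beta}+\tfrac{n\beta}2 .
\end{align*}
The second step uses $h(V'+N_1|\Theta)\le h(V'+N|\Theta)$. The same bound holds with $V$ and $V'$ exchanged.
\end{IEEEproof}

The next lemma is the main step. If two nearly independent vectors stay nearly independent given their noisy sum, then one weak observation makes their conditional covariances nearly orthogonal. Conditioning on weak Gaussian observations is a device from stochastic localization; see \cite{em}.

\begin{lem}\label{lem:key}
Let $U,V\in\R^n$ take finitely many values, let $s>0$, and suppose that
\[
I(U;V)\le\eta n,\qquad I\big(U;V\,\big|\,\sqrt s\,(U+V)+N\big)\le\eta n .
\]
Then there is a Gaussian channel with input $(U,V)$ and output $\Theta$ such that
\begin{gather*}
I(U,V;\Theta)\le2sn(\|U\|^2+\|V\|^2),\\
\E\tr\big(\Cov(U|\Theta)\Cov(V|\Theta)\big)\le12\eta n/s^2 .
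\end{gather*}
\end{lem}
\begin{IEEEproof}
For $a,b\in[2s,3s]$ and $\tau\in[0,s]$ let
\[
\Lambda=\begin{pmatrix}aI&\tau I\\ \tau I&bI\end{pmatrix},\qquad
\Theta=\Lambda^{1/2}\begin{pmatrix}U\\V\end{pmatrix}+N .
\]
Put $F=I(U,V;\Theta)$ and $g=I(U;V|\Theta)$. As $0\prec\Lambda\preceq4sI$, the first claim holds for every choice of $a,b,\tau$.

Let $K$ be the covariance matrix of $(U,V)$ given $\Theta$, with blocks $K_{ij}$. The second derivative of $F$ with respect to $\Lambda$, in symmetric directions $A$ and $B$, is
\begin{equation}\label{eq:hess}
-\tfrac12\E\tr(AKBK);
\end{equation}
see \cite{rpd} or \cite[eq.~(10)]{rmv}. By the chain rule,
\[
g=I(U;V)+I(U;\Theta|V)+I(V;\Theta|U)-F .
\]
Given $V$, observing $\Theta$ is equivalent to observing $\sqrt a\,U+N$. So the second term depends only on $a$, and likewise the third depends only on $b$. Now (\ref{eq:hess}) shows that $g$ is convex in $\tau$, and that
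\begin{align*}
\partial_\tau^2g&=\E\tr(K_{11}K_{22})+\E\tr(K_{12}^2),\\
\partial_a\partial_bg&=\tfrac12\E\tr(K_{12}K_{12}^\top).
\end{align*}
Since $|\tr K_{12}^2|\le\tr K_{12}K_{12}^\top$, we obtain
\begin{equation}\label{eq:second}
\E\tr(K_{11}K_{22})\le\partial_\tau^2g+2\,\partial_a\partial_bg .
\end{equation}

The observation $\Theta$ is equivalent to three observations, of
\[
\sqrt\tau\,(U+V),\qquad\sqrt{a-\tau}\,U,\qquad\sqrt{b-\tau}\,V,
\]
in independent standard noises. Conditioning on a noisy function of $U$ alone, or of $V$ alone, cannot increase the mutual information between them. The hypotheses therefore give $g\le\eta n$ at $\tau=0$ and at $\tau=s$. By convexity, $0\le g\le\eta n$ for all our parameters.

Choose $a$ and $b$ uniformly, and choose $\tau$ with the symmetric triangular density on $[0,s]$, all independently. For fixed $a,b$, the mean of $\partial_\tau^2g$ is
\[
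\frac4{s^2}\big(g|_{\tau=0}-2g|_{\tau=s/2}+g|_{\tau=s}\big)\le\frac{8\eta n}{s^2}.
\]
For fixed $\tau$, the mean of $\partial_a\partial_bg$ is $s^{-2}$ times the alternating sum of $g$ over four corners, which is at most $2\eta n/s^2$. By (\ref{eq:second}), some choice of $a,b,\tau$ satisfies the second claim.
\end{IEEEproof}

Now fix a code of length $n$ showing that $\cN(\cH)$ is $\epsilon$-feasible for the unit Gaussian source. Let $Y_v$ consist of the four main descriptions of $v$, and put
\[
Y_C=(Y_v;v\in C),\quad U_v=\E[X|Y_v],\quad U_C=\sum_{v\in C}U_v .
\]
Constants in $O(\cdot)$ are absolute. A term $o(1)$ is bounded by a function of $\epsilon$ and $\gamma$ alone, which tends to zero with $\epsilon$ for fixed $\gamma$. We write $o(n)$ for $n\cdot o(1)$.

\begin{lem}\label{lem:local}
Every triple $C$ has $\|X-U_C\|^2\le\frac34+o(1)$. Moreover, for each $v\in C$ there are a noisy function $\Theta_{C,v}$ of $X$, with $I(X;\Theta_{C,v})=O(\gamma n)$, and a projection $P_{C,v}$ determined by $\Theta_{C,v}$, such that
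\begin{equation}\label{eq:proj}
\|U_v-P_{C,v}U_C\|\le O(\sqrt\gamma)+o(1).
\end{equation}
\end{lem}
\begin{IEEEproof}
\emph{Independence.} The rates give
\begin{equation}\label{eq:rate}
H(Y_C)\le\sum_{v\in C}H(Y_v)\le\tfrac n2\log\tfrac43+o(n).
\end{equation}
The sink of type (3) gives
\[
H(Y_C)\ge\tfrac n2\log\tfrac1{\delta_0}-nr_3-o(n)=\tfrac n2\log\tfrac43-o(n).
\]
Hence
\begin{equation}\label{eq:ind}
I(Y_v;Y_{C\setminus v})=o(n).
\end{equation}
By Lemma \ref{lem:tools}(a), $\|\E[U_u|Y_v]\|=o(1)$ for distinct $u,v\in C$, so $\E\langle U_u,U_v\rangle=o(n)$. The sinks of type (1) give $\|U_v\|^2\ge\frac1{12}-\epsilon$. Therefore
\[
\|X-U_C\|^2=1-\sum_{v\in C}\|U_v\|^2+o(1)\le\tfrac34+o(1).
\]

\emph{Conditional independence.} This step is the converse of \cite{oz,wv} with its remainder kept. Let $Z=\sqrt\gamma X+\sqrt{1-\gamma}\,N$. Let $A=(A_1,\dots,A_{12})$ list the pairs of descriptions seen by the sinks of type (2) for $C$. Their rates give $\sum_iH(A_i)\le n\rho+o(n)$. Each $A_i$ predicts $Z$ with error at most $1-\frac\gamma{12}+\epsilon$, so
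\[
I(A_i;Z)\ge-\tfrac n2\log\big(1-\tfrac\gamma{12}\big)-o(n).
\]
The estimate at the sink of type (4) and the estimate $Z/\sqrt\gamma$ have uncorrelated errors. Their best convex combination has error at most $(\frac1{\delta_0}+\frac\gamma{1-\gamma})^{-1}+o(1)$. Thus
\begin{align*}
H(A|Z)&\ge h(X|Z)-h(X|A,Z)\\
&\ge\tfrac n2\log\big(\tfrac{1-\gamma}{\delta_0}+\gamma\big)-o(n)\\
&=\tfrac n2\log\tfrac{12-\gamma}{11\gamma}-o(n).
\end{align*}
These thirteen lower bounds add up to $n\rho-o(n)$. It follows that $\sum_iH(A_i|Z)-H(A|Z)=o(n)$. Now $Y_v$ is a function of four of the $A_i$, and $Y_{C\setminus v}$ is a function of the other eight. Hence
\begin{equation}\label{eq:cind}
I(Y_v;Y_{C\setminus v}|Z)=o(n).
\end{equation}

\emph{Replacing $X$ by $U_C$.} By (\ref{eq:rate}) and the bound on $\|X-U_C\|$, Lemma \ref{lem:tools}(b) applies to $\frac2{\sqrt3}(X-U_C)$ given $Y_C$, with $\eta=o(1)$. It yields $X'=U_C+\frac{\sqrt3}2\Gamma$, with $\Gamma$ independent of $Y_C$ and $\|X-X'\|=o(1)$. Put $Z'=\sqrt\gamma X'+\sqrt{1-\gamma}\,N$. We have the identity
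\begin{multline*}
I(Y_v;Y_{C\setminus v}|Z)=I(Y_v;Y_{C\setminus v})+h(Z|Y_v)\\
+h(Z|Y_{C\setminus v})-h(Z)-h(Z|Y_C).
\end{multline*}
By Lemma \ref{lem:tools}(c), each entropy changes by $o(n)$ when $Z$ is replaced by $Z'$. So (\ref{eq:cind}) also holds for $Z'$. But $Z'$ is a multiple of $\sqrt s\,U_C$ plus standard noise independent of $Y_C$, where $s=\gamma/(1-\gamma/4)$.

\emph{The projection.} By this and (\ref{eq:ind}), Lemma \ref{lem:key} applies to $U=U_v$ and $V=U_C-U_v$, with $\eta=o(1)$. Let $\Theta=\Theta_{C,v}$ be its output, and let $K_U,K_V$ be the two conditional covariances. Then $I(X;\Theta)=O(\gamma n)$ and $\E\tr K_UK_V=o(n)$.

Let $P=P_{C,v}$ be the spectral projection of $K_U$ for eigenvalues above $\gamma$. As $P\preceq K_U/\gamma$, we have
\[
\E\tr\big((I-P)K_U\big)\le\gamma n,\qquad\E\tr(PK_V)=o(n).
\]
Lemma \ref{lem:tools}(a) gives $\|\E[U_u|\Theta]\|=O(\sqrt\gamma)$ for each $u\in C$. Splitting $U$ and $V$ into conditional means and fluctuations, we see that $\|(I-P)U\|$ and $\|PV\|$ are both at most $O(\sqrt\gamma)+o(1)$. Since $U_v-PU_C=(I-P)U-PV$, this proves (\ref{eq:proj}).
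\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:conv}]
Generate all the $\Theta_{C,v}$ independently given $X$. Call a quantity \emph{small} if it is at most $O(\sqrt\gamma)+o(1)$. We never condition on more than three of the $\Theta_{C,v}$ at once, which is why the size of $\cH$ plays no role.

Let $\Theta$ consist of at most three of them, so that $I(X;\Theta)=O(\gamma n)$. Let $M$ be a matrix determined by $\Theta$, of operator norm at most 2, and put $\mu=(\E\|M\|_2^2)^{1/2}$. We claim that $\mu$ is small whenever $\|MU_C\|$ is small for some triple $C$. Indeed,
\[
h(X-U_C|\Theta)\ge n\phi-I(X;\Theta)-H(Y_C).
\]
So Lemma \ref{lem:tools}(b) applies, given $\Theta$, both to $X$ and to $\frac2{\sqrt3}(X-U_C)$, with $\eta=O(\gamma)+o(1)$. A standard Gaussian $\Gamma$ independent of $\Theta$ has $\|M\Gamma\|=\mu$. Hence
\begin{align*}
\|MU_C\|&\ge\|MX\|-\|M(X-U_C)\|\\
&\ge\big(1-\tfrac{\sqrt3}2\big)\mu-O(\sqrt\gamma)-o(1),
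\end{align*}
which proves the claim.

First take $M=\sum_{v\in C}P_{C,v}-I$. Summing (\ref{eq:proj}) over $v$ shows that $\|MU_C\|$ is small, so $\mu$ is small.

Next let $v$ lie in two triples $C$ and $C'$. Write $P=P_{C,v}$ and $P'=P_{C',v}$, and take $M=(I-P')P$. Then
\[
MU_C=(I-P')(PU_C-P'U_{C'})
\]
has small norm, because both terms in the last bracket are close to $U_v$. So $\mu$ is small here too, and likewise with $C$ and $C'$ exchanged. Since
\[
\|P-P'\|_2^2=\|(I-P')P\|_2^2+\|(I-P)P'\|_2^2,
\]
the quantity $\E\|P-P'\|_2$ is small.

For each point $v$ fix a triple $C(v)$ containing it, and put $P_v=P_{C(v),v}$. The triangle inequality gives $\E\Delta_C\le O(\sqrt\gamma)+o(1)$ for all $C$. Choose $\gamma$ so that the first term is below $\kappa/2$, and then $\epsilon_0$ so that the second is.
\end{IEEEproof}

From now on $\gamma$ and $\epsilon_0$ are fixed. To handle other sources we give all sinks a common base layer, which leaves a nearly Gaussian residual. Let the source have finite variance and finite differential entropy $h_0>\phi$ per sample. Form $\cN^+(\cH)$ from $\cN(\cH)$ by adding one description $W$, of rate $h_0-\phi$, seen by every sink. The sinks and their targets are unchanged.

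\begin{thm}\label{thm:transfer}
(a) There is an absolute constant $\epsilon_1>0$ such that, if $\cN^+(\cH)$ is $\epsilon_1$-feasible for such a source, then $\cN(\cH)$ is $\epsilon_0$-feasible for the unit Gaussian source.\\
(b) Let $\epsilon>0$, and let $X$ have finite variance and finite differential entropy. For all sufficiently small $\sigma>0$, and every $\cH$ with property (a) of Lemma \ref{lem:triple}, $\cN^+(\cH)$ is $\epsilon$-feasible for the source $X/\sigma$.
\end{thm}
\begin{IEEEproof}
(a) Take a code showing $\epsilon$-feasibility. No sink sees $W$ alone, so we must first show that $W$ behaves like a base layer. Fix a triple $C$. The rates give (\ref{eq:rate}) and
\begin{gather*}
h(X|W)\ge n\phi-o(n),\\
h(X|W,Y_C)\ge n\phi+\tfrac n2\log\tfrac34-o(n).
\end{gather*}
The first of these and the sink of type (3) give $H(Y_C|W)\ge\frac n2\log\frac43-o(n)$. Thus $\sum_{v\in C}H(Y_v|W)-H(Y_C|W)=o(n)$. For $Z=\sqrt\lambda X+N$ with $0<\lambda<1$, this implies
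\begin{equation}\label{eq:super}
\sum_{v\in C}I(Y_v;Z|W)\le I(Y_C;Z|W)+o(n).
\end{equation}
Put $J=\frac2nI(X;Z|W)$. Define $J_v$ and $J_C$ in the same way, conditioning also on $Y_v$ and on $Y_C$ respectively. Then (\ref{eq:super}) reads
\[
2J\le\sum_{v\in C}J_v-J_C+o(1).
\]
The sinks of type (1) give $J_v\le\frac{11}{12}\lambda+o(1)$. The conditional entropy power inequality gives $J_C\ge\log(1+\frac34\lambda)-o(1)$. Hence $J\le\lambda+\lambda^2+o(1)$.

Let $\Theta=(W,Z)$ and $V=X-\E[X|\Theta]$. By the I-MMSE relation \cite{gsv}, $J$ is the integral of the minimum mean squared error over signal-to-noise ratios from $0$ to $\lambda$. This error is nonincreasing, so $\|V\|^2\le J/\lambda$. Also $h(V|\Theta)=h(X|W)-nJ/2$. If $\epsilon$ is small in terms of $\lambda$, Lemma \ref{lem:tools}(b) applies with $\eta=2\lambda$. It gives a standard Gaussian $\Gamma$, independent of $\Theta$, with $\|V-\Gamma\|\le\sqrt{6\lambda}$.

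We now code the Gaussian source $\Gamma$, using $\Theta$ as shared randomness. The encoder draws $X$ from its law given $(\Gamma,\Theta)$ and sends all descriptions of $X$ except $W$. Sink $t$ reads $W$ from $\Theta$ and outputs $\hat X_t-\E[X|\Theta]$. Its distortion is at most $(\sqrt{d_t+\epsilon}+\sqrt{6\lambda})^2$. Choose $\lambda$ small, then $\epsilon_1$, and remove the randomness.

(b) For a source with finite variance and finite differential entropy, the difference between the rate-distortion function and the Shannon lower bound tends to zero with the distortion \cite{lz}. Let $\eta>0$, take $\sigma$ small, and let $h_0$ be the entropy per sample of $X/\sigma$. Then $X/\sigma$ has a description $W$ of rate $h_0-\phi+\eta$ whose residual $V$ satisfies $\|V\|^2\le1$. Necessarily $h(V|W)\ge n(\phi-\eta)$.

By Lemma \ref{lem:tools}(b), the encoder can draw a standard Gaussian $\Gamma$ with $\|V-\Gamma\|\le\sqrt{3\eta}$. It encodes $\Gamma$ by Theorem \ref{thm:ach}, concatenating blocks to match the lengths. Each sink adds its estimate of $\Gamma$ to the reconstruction from $W$. Rates and targets are exceeded by $O(\sqrt\eta)$, independently of $\cH$.
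\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{main}]
Fix $\sigma$ as in Theorem \ref{thm:transfer}(b), with $\epsilon=\epsilon_1/4$. Given a machine, compute $\cH$ by Lemma \ref{lem:triple}. If the machine halts, $\cN^+(\cH)$ is $(\epsilon_1/4)$-feasible for $X/\sigma$. If it does not, $\cN^+(\cH)$ is not $\epsilon_1$-feasible, by Theorems \ref{thm:transfer}(a) and \ref{thm:conv} and Lemma \ref{lem:triple}(b).

The network uses four rates and two targets, none of which depends on the machine. Increase each by an amount strictly between $\epsilon_1/4$ and $\epsilon_1/2$, so that the rates, and the targets multiplied by $\sigma^2$, become rational. The latter two numbers are $D_0$ and $D_1$. Choose a rational $c>0$ so small that a further multiplication by $1+c$ keeps all six total increases below $\epsilon_1$.

Finally, choose a rational $r$ of which the four rates are integer multiples. Cut each description into packets of rate $r$, and give each packet its own relay. Each sink saw at most 25 descriptions, so the in-degrees are bounded. The resulting network satisfies (a) and (b).
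\end{IEEEproof}

\end{document}
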